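\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\g}{\mathfrak g}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Classification of Finite-Dimensional Filters for Analytic Linear Cascades over a Nondegenerate Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

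\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a time-invariant linear Gaussian signal with nondegenerate noise, observed in white noise through an injective matrix. Let $Z$ solve $\dot Z_t=M(X_t)Z_t$, where the matrix function $M$ is analytic and satisfies growth and moment conditions. We determine all $M$ for which the conditional mean of $Z_t$ is computed exactly by a smooth finite-dimensional filter, for a deterministic initial state or, equivalently, for every Gaussian initial law. The answer is an explicit normal form with three ingredients. Two are known: polynomial iterated integrals and exponentials of quadratic functionals. The third produces exact filters for bilinear systems with Lie algebra $\mathfrak{sl}_5$, so the nilpotency condition of Marcus and Willsky is not necessary. Their condition is necessary for solvable bilinear systems, and unitary cascades with noncommuting generators have no such filter. The proof shows that a filter exists only if the estimation algebra is finite-dimensional, and then obtains the normal form from the radical of this algebra.
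\end{abstract}

\section{Introduction}

A filter is called finite-dimensional if it can be updated exactly from finitely many statistics of the past observations. The Kalman--Bucy filter \citep{KB} has this property for the model
\begin{align}\label{eq:model}
 dX_t=AX_t\,dt+\beta\,dV_t,\qquad dY_t=CX_t\,dt+dW_t.
\end{align}
Even for this model, estimating a nonlinear functional of the path of $X$ is a nonlinear filtering problem. Many such functionals are entries of the solution of a matrix equation
\begin{align}\label{eq:cascade}
 \frac{dZ_t}{dt}=M(X_t)Z_t,\qquad Z_0=I,
\end{align}
which we call a \emph{linear cascade}. Examples are additive functionals, iterated time integrals, Feynman--Kac weights, bilinear systems with colored noise, and the attitude of a rigid body with angular velocity $X$. We ask when $E[Z_t\mid\cY_t]$ has a finite-dimensional filter, where $\cY_t$ is generated by the observations up to time $t$. Earlier work related to this question falls into three groups.

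\textbf{(i) Closure theorems.}
\citet{MW} constructed finite-dimensional filters for finite Volterra series with separable kernels. They also treated $M(x)=M_0+\sum_ix_iM_i$ when $M_1,\dots,M_d$ generate a nilpotent ideal in the Lie algebra of the system; see also \citet{CL}. Exact filters for quadratic additive functionals are used in parameter estimation \citep{EK}, and exponentials of such functionals appear in risk-sensitive control \citep{BvS}. Recently, \citet{Kb} proved finite closure for polynomial iterated integrals against time, the system noise and the observation, and used it to compute every coefficient of the small-noise expansion of a nonlinear filter. A smaller system, written in terms of cumulants, is given in \citet{Kc}.

\textbf{(ii) Estimation algebras.}
\citet{Brockett} and \citet{Mitter} proposed to study filters through the Lie algebra generated by the operators in the Zakai equation. For scalar elliptic operators, the finite-dimensional algebras of maximal rank have been classified \citep{Ocone,Yau}, and nonmaximal rank is studied in a recent preprint \citep{NM}. In this approach, finite dimensionality of the algebra is a hypothesis.

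\textbf{(iii) Nonexistence theorems.}
Finite-dimensional filters have been ruled out for the cubic sensor \citep{HMS} and for other models with large estimation algebras \citep{CM}.

To our knowledge, these results do not say where exact closure ends. The recursions of \citet{MW} and \citet{Kb} stop because each step lowers a polynomial degree or the depth of an integral. It is natural to ask whether, apart from Gaussian exponential factors, every exact filter for \eqref{eq:cascade} arises in this way.

We show that it does not, and we find all the remaining cases. Assume that $\beta\beta^\top$ and $C^\top C$ are positive definite, that $M$ is analytic and satisfies the growth and moment conditions in Section~\ref{sec:setup}, and that $X_0$ is deterministic. Our results are the following.
\begin{itemize}
\item A smooth finite-dimensional filter exists if and only if the estimation algebra is finite-dimensional, and this holds if and only if $M$ has an explicit normal form (Theorem~\ref{thm:main}). A filter then exists for every Gaussian initial law. It consists of finitely many Kalman--Bucy filters, possibly complex, followed by linear equations.
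\item The normal form contains irreducible blocks to which the closure theorems above do not apply. Over each such Gaussian model there is a bilinear system with Lie algebra $\mathfrak{sl}_5$ whose conditional moments of every order have exact finite-dimensional filters.
\item The known sufficient conditions are necessary for iterated time integrals and for solvable bilinear systems. For unitary cascades, a filter exists exactly when the values of $M$ commute and $M$ is a polynomial of degree at most two.
\end{itemize}

The difficult direction is necessity, because nothing is assumed about the form of the filter. We start from the Lie rank argument of realization theory \citep{Fliess,HMS}, and use it to bound the order of every operator in the estimation algebra. A symbol calculation in the spirit of \citet{Ocone} then shows that the algebra is finite-dimensional. The main step is to prove that, in the irreducible case, its radical generates a copy of the Weyl algebra which differs from the standard copy by constant nilpotent matrices. These matrices are the parameters of the new filters.

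Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:example} works out one of the new filters for a scalar signal. Section~\ref{sec:class} proves the classification, and Section~\ref{sec:cons} applies it to three classes of functionals. Section~\ref{sec:disc} discusses the role of the assumptions.

\section{Problem setup and preliminary results}\label{sec:prelim}

\subsection{Setup}\label{sec:setup}

In \eqref{eq:model}, the signal is $d$-dimensional, the observation is $d'$-dimensional with $Y_0=0$, and $A,\beta,C$ are constant real matrices. The standard Brownian motions $V,W$ and the initial state $X_0\sim N(\mu_0,\Gamma_0)$ are independent. The covariance $\Gamma_0$ may be singular. The function $M$ in \eqref{eq:cascade} maps $\R^d$ to $M_n(\CC)$, and we estimate
\[
 F_t=c^\top Z_tb
\]
for constant matrices $b,c$ with $n$ rows. Let $\cU\subset M_n(\CC)$ be the unital algebra generated by the values of $M$. We assume the following.
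\begin{itemize}
\item[{[A1]}] The matrices $Q=\beta\beta^\top$ and $S=C^\top C$ are positive definite.
\item[{[A2]}] The function $M$ is real-analytic, and $M$ and each of its derivatives grow at most polynomially. For all $p,T>0$, the moment $E[\sup_{s\le t\le T}|Z_tZ_s^{-1}|^p]$ is bounded on bounded sets of $(\mu_0,\Gamma_0)$.
\item[{[A3]}] The columns of the matrices $Ub$, $U\in\cU$, span $\CC^n$, and so do the rows of the matrices $c^\top U$.
\end{itemize}
Here $|\cdot|$ is the Frobenius norm. For $M$ of polynomial growth, the moment condition holds if $M$ is block triangular and the Hermitian part of each diagonal block is bounded above by a multiple of $1+|x|$. This covers affine $M$, skew-Hermitian $M$, and triangular $M$ with constant diagonal.

Condition [A3] holds for $b=c=I$. In general, it is achieved by restricting to the reachable subspace and dividing by the unobservable one. This leaves $F$ unchanged, and [A2] passes to invariant subspaces and quotients.

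\begin{definition}
For a given law of $X_0$, we say that $F$ \emph{has a finite-dimensional filter} if there are smooth vector fields $f_0,\dots,f_{d'}$ and a smooth function $\gamma$ on an open subset of a Euclidean space, and a point $\eta_0$, such that the solution of
\begin{align}\label{eq:filter}
 d\eta_t=f_0(\eta_t)\,dt+\sum_{k=1}^{d'}f_k(\eta_t)\circ dY_t^k
\end{align}
exists for all $t$ and $E[F_t\mid\cY_t]=\gamma(\eta_t)$ almost surely for each $t\geq 0$.
\end{definition}

Time may be one of the coordinates of $\eta$, so smoothly time-dependent coefficients are included.

\subsection{Zakai equation and estimation algebra}

Put $h(x)=Cx$ and $\Lambda_t=\exp(\int_0^th(X_s)\cdot dY_s-\frac12\int_0^t|h(X_s)|^2ds)$. On a finite time interval, let $\tilde E$ denote expectation under the reference measure with density $\Lambda^{-1}$. Under this measure, $Y$ is a Brownian motion independent of $X$. For a smooth matrix function $\phi$ whose derivatives of all orders grow polynomially, set
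\[
 \rho_t(\phi)=\tilde E[\phi(X_t)Z_t\Lambda_t\mid\cY_t],\qquad \nu_t=\tilde E[\Lambda_t\mid\cY_t].
\]
The Kallianpur--Striebel formula gives $E[Z_t\mid\cY_t]=\rho_t(I)/\nu_t$. By [A2], the Zakai equation \citep[Chapter~3]{BC} applies to $\phi(X_t)Z_t$. Writing $\rho_t(\phi)=\int\phi\rho_t\,dx$ and $\partial=(\partial_1,\dots,\partial_d)$, it reads
\begin{align}\label{eq:zakai}
 d\rho_t=L\rho_t\,dt+\sum_kh_k\rho_t\circ dY_t^k
\end{align}
in the weak sense, where
\[
 L=L_0+M(x),\qquad L_0=\tfrac12\,\partial\cdot Q\partial-\partial\cdot Ax-\tfrac12\,x\cdot Sx .
\]
The \emph{estimation algebra} $\g$ is the complex Lie algebra generated by $L,h_1,\dots,h_{d'}$. We write $\cA$ for the associative algebra generated by $\g$.

\begin{lemma}\label{lem:elements}
The algebra $\g$ contains $1$, $x_i$, $\partial_i$ and all derivatives of $M$ of positive order. Moreover, $M\in\cA$.
\end{lemma}
\begin{proof}
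We have $x_i\in\g$ because $C$ is injective. The identities
\[
 [L,x]=Q\partial-Ax,\qquad [L,\partial]=A^\top\partial+Sx-\nabla M
\]
give $\partial_i\in\g$ and then $\partial_iM\in\g$. Further commutators with $\partial_j$ give $1$ and the higher derivatives. Finally, $M=L-L_0\in\cA$.
\end{proof}

\subsection{The smoothing distribution}

Let $\mu_t,\Gamma_t$ be the Kalman--Bucy mean and covariance, and suppose that $\Gamma_0>0$. Conditionally on $\cY_t$, the process $r\mapsto X_{t-r}$ is a Gaussian diffusion with initial law $N(\mu_t,\Gamma_t)$ and generator $\mathcal L_{t-r}$, where
\[
 \mathcal L_s=\tfrac12\,\partial\cdot Q\partial-\{Ax+Q\Gamma_s^{-1}(x-\mu_s)\}\cdot\partial .
\]
See \citet{AR}, and \citet{Ka} for the linear smoothing distribution. This gives a way to verify a proposed filter.

\begin{lemma}\label{lem:verify}
Let $\Gamma_0>0$. Let $u(s,x)$ be a $\{\cY_s\}$-adapted matrix-valued random field of class $C^{1,2}$ such that
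\begin{align}\label{eq:u}
 \partial_su=\mathcal L_su+Mu,\qquad u(0,x)=I.
\end{align}
Suppose that $\sup_{s\le t}|u(s,x)|\le Ke^{K|x|}$ for a finite $\cY_t$-measurable $K$. Then $E[Z_t\mid\cY_t]$ is the integral of $u(t,\cdot)$ against $N(\mu_t,\Gamma_t)$.
\end{lemma}
\begin{proof}
By It\^o's formula, $r\mapsto Z_tZ_{t-r}^{-1}u(t-r,X_{t-r})$ is a local martingale under the conditional law. Its supremum is conditionally integrable by [A2] and the Gaussian tails of $\sup_{s\le t}|X_s|$. Compare its means at $r=0$ and $r=t$.
\end{proof}

\section{A filter without nilpotency: one-dimensional example}\label{sec:example}

Before treating the general case, we compute one of the new filters. Let $X$ be a scalar Brownian motion with $X_0=0$, and let $dY_t=X_t\,dt+dW_t$. Take
\[
 M(x)=M_0+xM_1=\begin{pmatrix}
 0&0&-x&0&x\\ 1&0&0&2x&0\\ 0&1&0&0&-x\\ 0&0&1&0&0\\ 0&0&0&1&0
 \end{pmatrix}.
\]
With $e_{ij}$ denoting the matrix units, put
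\begin{align}\label{eq:NHG}
 N=e_{21}+e_{32}+e_{43}+e_{54},\quad \theta=\ad N,\quad H=e_{15},\quad G=\theta H=e_{25}-e_{14}.
\end{align}
Then $M_0=N$ and $M_1=(1-\theta^2)H$.

\subsubsection*{The Lie algebra of the system}
Since $\theta$ is nilpotent, $H$ belongs to the Lie algebra generated by $M_0$ and $M_1$. So does $\theta^4H=\operatorname{diag}(1,-4,6,-4,1)$. This matrix acts on the four summands of $N$ with the distinct eigenvalues $-5,10,-10,5$. Hence each summand belongs to the Lie algebra, and together with $e_{15}$ they generate $\mathfrak{sl}_5$.

\subsubsection*{The filter}
All products of two matrices from $\{H,G\}$ vanish, and $G$ commutes with $\theta^2H$. Thus $M(x)=xH+e^{xG}Ne^{-xG}$. The matrix differential operator $\cG=I+xG-H\partial$ is invertible and satisfies
\[
 \cG^{-1}L\cG=L_0+N,\qquad \cG^{-1}x\cG=x+H.
\]
This is a special case of Lemma~\ref{lem:conj} below. Consequently, the equation for $\cG^{-1}\rho_t$ separates into the scalar Zakai equation and the matrix equation
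\[
 dw_t=Nw_t\,dt+Hw_t\,dY_t,\qquad w_0=I.
\]
The initial value is $\cG^{-1}\delta_0=\delta_0I+H\delta_0'$. Let $g_t$ solve the scalar Zakai equation from $\delta_0$. Differentiation in the starting point shows that the solution from $\delta_0'$ is $(\partial/\cosh t-\zeta_t)g_t$, where
\[
 d\mu_t=\tanh t\,(dY_t-\mu_t\,dt),\qquad d\zeta_t=\frac{dY_t-\mu_t\,dt}{\cosh t},\qquad \mu_0=\zeta_0=0.
\]
Applying $\cG$, integrating in $x$ and normalizing, we obtain
\begin{align}\label{eq:explicit}
 E[Z_t\mid\cY_t]=(I+\mu_tG)\,w_t\,(I-\zeta_tH)-\frac{Gw_tH}{\cosh t}.
\end{align}
The proof of Proposition~\ref{prop:suff} shows that this solution of \eqref{eq:zakai} does give the conditional expectation.

The choice of $M_1$ can be understood as follows. The operator $1-d^2/ds^2$ maps the smoothed mean of $X$ to $\dot Y$, and maps the smoothing error to a noise whose covariance is supported on the diagonal. Since $M_1=(1-\theta^2)H$, a formal integration by parts moves this operator onto $X$. The commutation relations remove the terms that time ordering would otherwise create. Relations of this kind are familiar from the elimination of input derivatives in deterministic systems \citep{FW}.

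\section{Admissible cascades and the classification theorem}\label{sec:class}

The argument has three steps.
\begin{enumerate}
\item We define the normal form and construct its filter (Sections~\ref{sec:adm} and~\ref{sec:suff}).
\item We show that any finite-dimensional filter forces $\dim\g<\infty$ (Section~\ref{sec:finite}).
\item We deduce the normal form from $\dim\g<\infty$, first for irreducible cascades and then in general (Sections~\ref{sec:irr} and~\ref{sec:main}).
\end{enumerate}

\subsection{Operator notation and the normal form}\label{sec:adm}

Let $\cD$ be the Weyl algebra of scalar differential operators on $\R^d$ with complex polynomial coefficients. The \emph{order} of an operator is its degree in $\partial$, and its \emph{degree} is its total degree in $(x,\partial)$. Commutation with a scalar operator of degree at most two does not increase the degree.

For a $d$-tuple of matrices $G=(G_1,\dots,G_d)$, we write $x\cdot G=\sum_ix_iG_i$ and $(QG)_i=\sum_jQ_{ij}G_j$. Commutators with tuples are taken componentwise. For a complex polynomial $q$, put $L_q=L_0+q$. Let $\mathcal Q$ be the set of $q$ with
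\[
 \deg q\le2,\qquad q(0)=0,\qquad \re\nabla^2q\le0,
\]
and put $S_q=S-\nabla^2q$ for $q\in\mathcal Q$. For a matrix, $\re$ denotes the Hermitian part.

\begin{definition}\label{def:adm}
(1) Let $q\in\mathcal Q$. A matrix function is \emph{$q$-elementary} if it equals
\begin{align}\label{eq:elem}
 q(x)I+x\cdot(A^\top G+S_qH)+e^{x\cdot G}Ne^{-x\cdot G},
\end{align}
where $H_1,\dots,H_d,G_1,\dots,G_d$ are pairwise commuting nilpotent matrices and the matrix $N$ satisfies
\begin{align}\label{eq:rel}
 [N,H]=QG-AH.
\end{align}
(2) The function $M$ is \emph{admissible} if, after a constant change of basis, it is a direct sum of polynomial block upper triangular matrix functions, and in each summand all diagonal blocks are $q$-elementary with the same $q\in\mathcal Q$.
\end{definition}

The polynomial $q$ gives an exponential of a quadratic functional. The off-diagonal blocks, which are arbitrary polynomials, give iterated integrals. The new cases are those with $(H,G)\ne0$.

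For commuting nilpotent $H_i,G_i$, the operator $\cG=e^{x\cdot G}e^{-H\cdot\partial}$ is an invertible matrix over $\cD$. It commutes with all $H_i,G_i$ and satisfies
\begin{align}\label{eq:shift}
 \cG^{-1}x\cG=x+H,\qquad \cG^{-1}\partial\cG=\partial+G.
\end{align}

\begin{lemma}\label{lem:conj}
If $M$ is $q$-elementary, then $\cG^{-1}L\cG=L_q+\tilde N$, where
\[
 \tilde N=N+\tfrac12\,G\cdot QG+\tfrac12\,H\cdot S_qH+\nabla q(0)\cdot H.
\]
\end{lemma}
\begin{proof}
Put $B=A^\top G+S_qH$. By \eqref{eq:shift},
\begin{align*}
 \cG^{-1}L_q\cG={}&L_q+\partial\cdot(QG-AH)-x\cdot B\\
 &+\tfrac12\,G\cdot QG-G\cdot AH-\tfrac12\,H\cdot S_qH+\nabla q(0)\cdot H.
\end{align*}
The second term of \eqref{eq:elem} becomes $x\cdot B+G\cdot AH+H\cdot S_qH$. The third becomes $e^{H\cdot\partial}Ne^{-H\cdot\partial}=N-\partial\cdot(QG-AH)$, since the double commutators vanish by \eqref{eq:rel}. Adding the three expressions gives the result.
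\end{proof}

\subsection{Construction of the filter}\label{sec:suff}

\begin{proposition}\label{prop:suff}
If $M$ is admissible, then $Z$ has a finite-dimensional filter for every Gaussian law of $X_0$.
\end{proposition}
\begin{proof}
It suffices to treat one summand, with polynomial $q$ and $r$ diagonal blocks. Let $\cG$ and $H$ be the block diagonal matrices formed from those of the blocks. By Lemma~\ref{lem:conj},
\begin{align}\label{eq:triang} \cG^{-1}L\cG=L_q+\tilde N+\Xi,\qquad \cG^{-1}h\cG=h+CH,
\end{align}
where $\tilde N$ is constant and block diagonal, and $\Xi$ is strictly block upper triangular with entries in $\cD$.

We first solve the scalar equation $dg=L_qg\,dt+\sum_kh_kg\circ dY^k$ with initial law $N(\mu_0,\Gamma_0)$. It is solved by the complex Gaussian $g^q_t$ with mass $\nu^q$, mean $\mu^q$ and covariance $\Gamma^q$ given by
\begin{align}\label{eq:ckb}
\begin{split}
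 \dot\Gamma^q&=A\Gamma^q+\Gamma^qA^\top+Q-\Gamma^qS_q\Gamma^q,\\
 d\mu^q&=\{A\mu^q-\Gamma^qS_q\mu^q+\Gamma^q\nabla q(0)\}\,dt+\Gamma^qC^\top dY,\\
 d\nu^q&=\nu^q\{\nabla q(0)\cdot\mu^q-\tfrac12\mu^q\cdot S_q\mu^q-\tfrac12\tr S_q\Gamma^q\}\,dt+\nu^q(C\mu^q)^\top\circ dY.
\end{split}
\end{align}
For $q=0$ these are $\Gamma,\mu,\nu$. To see that the Riccati equation has a global solution, solve
\[
 \dot\Phi=A\Phi+Q\Psi,\qquad \dot\Psi=S_q\Phi-A^\top\Psi,\qquad (\Phi_0,\Psi_0)=(\Gamma_0,I).
\]
The derivative of $\re(\Phi^*\Psi)$ is $\Psi^*Q\Psi+\Phi^*(\re S_q)\Phi>0$. Thus $\Phi$ and $\Psi$ are invertible for $t>0$, and $\Gamma^q=\Phi\Psi^{-1}$ is a solution with $\re\Gamma^q>0$.

For a matrix $K$ over $\cD$, let $\langle K\rangle$ be the unique matrix polynomial in $\partial$ that is congruent to $K$ modulo the left ideal generated by the components of $x-\mu^q+\Gamma^q\partial$. These components annihilate $g^q$, so $Kg^q=\langle K\rangle g^q$. We have $\deg\langle K\rangle\le\deg K$, and the coefficients of $\langle K\rangle$ are polynomials in $(\mu^q,\Gamma^q)$. Consider the following equation for a matrix polynomial $v_t$ in $\partial$:
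\begin{align}\label{eq:v}
 dv=\bigl\langle[L_q,v]+\tilde Nv+\Xi v\bigr\rangle dt+\sum_k\bigl([h_k,v]+(CH)_kv\bigr)\circ dY^k,\qquad v_0=\langle\cG^{-1}\rangle.
\end{align}
Let $\kappa$ bound the degrees of $\Xi$ and $\cG^{-1}$. The polynomials whose $j$-th block row has degree at most $\kappa(r-j+1)$ for each $j$ form a finite-dimensional space. This space contains $v_0$ and is preserved by the linear maps in \eqref{eq:v}. Hence \eqref{eq:v} has a global solution in it.

By \eqref{eq:triang} and the product rule, $\tilde\rho_t=\cG v_tg^q_t$ solves \eqref{eq:zakai} with the correct initial value. We claim that
\begin{align}\label{eq:output}
 E[Z_t\mid\cY_t]=\frac1{\nu_t}\int\tilde\rho_t\,dx=\frac{\nu^q_t}{\nu_t}\,\langle\cG v_t\rangle\big|_{\partial=0}.
\end{align}
This will prove the proposition.

Suppose first that $\Gamma_0>0$. In the differential of $u=\tilde\rho/g^0$ the $dY$ terms cancel, and $u$ solves \eqref{eq:u}. It is a polynomial in $x$ multiplied by $g^q/g^0$. The matrix $\Delta=(\Gamma^q)^{-1}-\Gamma^{-1}$ vanishes at time zero and satisfies
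\[
 \frac d{dt}(\Phi^*\Delta\Phi)=\Phi^*(\Delta^*Q\Delta-\nabla^2q)\Phi.
\]
Therefore $\re\Delta\ge0$, and $u$ grows at most exponentially in $x$. Lemma~\ref{lem:verify} gives \eqref{eq:output}.

For singular $\Gamma_0$, work under the reference measure and add an independent $N(0,\varepsilon I)$ vector to $X_0$. Then $Z^\varepsilon_t\to Z_t$ in probability, and $\Lambda_t^\varepsilon\to\Lambda_t$ in $L^1$ by Scheff\'e's lemma. Since $\tilde E[|Z_t^\varepsilon|^2\Lambda_t^\varepsilon]$ is bounded by [A2], it follows that $\rho^\varepsilon_t(I)\to\rho_t(I)$ in $L^1$. The solution of \eqref{eq:ckb}--\eqref{eq:v} is continuous in probability with respect to its initial value. So \eqref{eq:output} passes to the limit.
\end{proof}

\subsection{Finite dimensionality of the estimation algebra}\label{sec:finite}

We now turn to necessity. The first lemma is the Lie rank condition of \citet{Fliess} in the present setting.

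\begin{lemma}\label{lem:rank}
Suppose that $F$ has a finite-dimensional filter for $X_0=x_0$. Then the space of matrix distributions $\{K(\delta_{x_0}I):K\in\g\}$ is finite-dimensional.
\end{lemma}
\begin{proof}
Append $(\Gamma,\mu,\nu)$ to the filter and multiply its output by $\nu$. We may then assume that $\rho_t(c^\top)b=\gamma(\eta_t)$.

Write $Y^0_t=t$, $D_0=L$ and $D_k=h_k$. For a word $\alpha=(\alpha_1,\dots,\alpha_j)$ in $\{0,\dots,d'\}$, let $J_\alpha(t)$ be the iterated Stratonovich integral with innermost integrator $Y^{\alpha_1}$. Let $\|\alpha\|$ be the length of $\alpha$ with zeros counted twice. Iterating \eqref{eq:filter} and \eqref{eq:zakai} gives, for every $m$, two expansions of the same process in the $J_\alpha(t)$ with $\|\alpha\|\le m$. The remainders are sums of iterated It\^o integrals of higher weight with continuous integrands, so they are $O(t^{(m+1)/2})$ in probability as $t\to0$.

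The coefficients of the two expansions agree. Otherwise, Brownian scaling under the reference measure would show that the part of lowest weight in their difference vanishes as a process. This is impossible, because uniqueness of the semimartingale decomposition and induction on the length show that the processes $J_\alpha$ are linearly independent. Thus
\begin{align}\label{eq:words}
 (f_{\alpha_1}\cdots f_{\alpha_j}\gamma)(\eta_0)=\int c^\top D_{\alpha_j}\cdots D_{\alpha_1}(\delta_{x_0}b)\,dx.
\end{align}

The Lie polynomials $\ell$ for which the vector field $\ell(f)$ vanishes at $\eta_0$ form a subspace of finite codimension. Reversal of words preserves Lie polynomials. By \eqref{eq:words}, $\g$ therefore has a subspace of finite codimension whose elements $K$ satisfy
\begin{align}\label{eq:null}
 \int c^\top K'K(\delta_{x_0}b)\,dx=0\qquad\text{for all }K'\in\cA.
\end{align}

Let $\mathcal R\subset\cA$ be the unital algebra generated by $M$ and its derivatives. Analyticity gives $\{R(x_0):R\in\mathcal R\}=\cU$. In \eqref{eq:null}, take $K'$ to be a monomial in $x$ times an element $R\in\mathcal R$. We find that the distribution $c^\top RK(\delta_{x_0}b)$, which is supported at one point, has zero moments and hence vanishes. By [A3], we can choose $n$ rows of such matrices $c^\top R$ that are independent near $x_0$. Therefore $K(\delta_{x_0}b)=0$.

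The annihilator of $\delta_{x_0}b$ in $\g$ thus has finite codimension. Choose a basis of $\g$ that lists this annihilator last. The Poincar\'e--Birkhoff--Witt theorem shows that, for each $k$, products of at most $k$ elements of $\g$ map $\delta_{x_0}b$ into a finite-dimensional space. In particular, $\g R(\delta_{x_0}b)=\g(\delta_{x_0}R(x_0)b)$ is finite-dimensional for every $R\in\mathcal R$. The other half of [A3] completes the proof.
\end{proof}

\begin{proposition}\label{prop:finite}
(1) Under the hypothesis of Lemma~\ref{lem:rank}, the operators in $\g$ have bounded order.\\
(2) If the operators in $\g$ have bounded order, then $M$ is a polynomial and $\dim\g<\infty$.
\end{proposition}
\begin{proof}
(1) The distributions in Lemma~\ref{lem:rank} have order at most some $m$. Let $K\in\g$ have order $k$ and nonzero principal symbol $\sigma(x,p)$. Since $\sigma$ is analytic in $x$, there is a multi-index $\alpha$ with $\partial_x^\alpha\sigma(x_0,\cdot)\ne0$. The operator $(\ad\partial)^\alpha K$ lies in $\g$ and maps $\delta_{x_0}I$ to a distribution of order exactly $k$. Hence $k\le m$.

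(2) Let $m$ bound the orders, and put $\mathsf e=(Qp)\cdot\nabla_x$. If $K\in\g$ has order at most $k$ and its symbol of order $k$ is $\sigma$, then $[L,K]$ has order at most $k+1$ and its symbol of order $k+1$ is $\mathsf e\sigma$. Thus $\mathsf e^{m+1}\sigma=0$. Taking $K=\partial_iM$ and using the invertibility of $Q$, we see that $M$ is a polynomial. Hence all the symbols are polynomials.

The operators $\mathsf e$, $\mathsf f=(Q^{-1}x)\cdot\nabla_p$ and $[\mathsf e,\mathsf f]=p\cdot\nabla_p-x\cdot\nabla_x$ define a representation of $\mathfrak{sl}_2$ on each space of homogeneous polynomials in $(x,p)$. In a finite-dimensional representation, $\mathsf e^j$ is injective on the vectors of weight $-j$. The part of $\sigma$ of degree $l$ in $x$ has weight $k-l$, so it vanishes when $l>k+m$. For each $k\le m$, the symbols of order $k$ therefore lie in a finite-dimensional space.
\end{proof}

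\subsection{Irreducible cascades}\label{sec:irr}

We begin with the scalar case. The potential may be complex, and we use integrability to control its real part.

\begin{lemma}\label{lem:scalar}
Let $q$ be a complex polynomial with $q(0)=0$. Suppose that the Lie algebra $\g_q$ generated by $L_q,h_1,\dots,h_{d'}$ is finite-dimensional, and that $\exp\int_0^1\re q(X_s)\,ds$ has moments of all positive orders when $X_0\sim N(0,I)$. Then $q\in\mathcal Q$.
\end{lemma}
\begin{proof}
We may assume that $k=\deg q\ge2$. Let $q_k$ be the leading homogeneous part of $q$. For $y\in\R^d$, the Cameron--Martin theorem gives
\[
 P\Bigl(\sup_{s\le1}|X_s-\lambda y|\le1\Bigr)\ge e^{-K(1+\lambda^2)}
\]
with $K$ independent of $\lambda$. Letting $\lambda\to\infty$ in the moment condition shows that $\re q_k\le0$ on $\R^d$. It remains to exclude $k\ge3$.

We first show that $k\geq3$ implies $\re q_k=0$. For $k=3$ this follows from oddness. Let $k\ge4$ and $\phi=\partial_jq\in\g_q$. If a function $\psi$ lies in $\g_q$, then so does
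\[
 [[L_q,\phi],\psi]=(Q\nabla\phi)\cdot\nabla\psi.
\]
Start from $\psi=x_i$ and repeat this operation $m$ times. The homogeneous part of degree $1+m(k-3)$ of the result is $\chi^mx_i$, where $\chi=(Q\nabla\partial_jq_k)\cdot\nabla$. It must vanish for large $m$. The complex flow of $\chi$ is therefore polynomial in time and space. Its Jacobian determinant is a polynomial without zeros, hence constant, so $\chi$ has zero divergence. As this holds for every $j$, homogeneity gives $\tr(Q\nabla^2q_k)=0$. The function $\re q_k$ attains its maximum at the origin, and the maximum principle gives $\re q_k=0$.

Now give $x$ weight $2$ and $\partial$ weight $k$. The part of $L_q$ of highest weight has symbol $\frac12p\cdot Qp+q_k(x)$. Hence $(\ad L_q)^mx_i$ has weight at most $2+m(k-2)$, and its symbol of that weight is
\[
 \{(Qp)\cdot\nabla_x-\nabla q_k\cdot\nabla_p\}^mx_i.
\]
This must also vanish for large $m$. So every complex solution of $\ddot x=-Q\nabla q_k(x)$ is a polynomial in time.

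Let $y$ maximize $|q_k|$ on the real ellipsoid $y\cdot Q^{-1}y=1$. Since $q_k$ is purely imaginary and nonzero, we have $Q\nabla q_k(y)=\lambda y$ with $\lambda=kq_k(y)\ne0$. Then $x(t)=z(t)y$ is a solution whenever $\ddot z=-\lambda z^{k-1}$. This equation has no nonzero polynomial solution, which is a contradiction.
\end{proof}

For matrix cascades we need two facts about the enveloping algebra $U(\g)$ of a finite-dimensional complex Lie algebra \citep[3.3.4 and 3.7.2]{Dix}.
\begin{itemize}
\item If $\mathfrak r$ is an ideal of $\g$ and $\mathcal I$ is a prime ideal of $U(\g)$, then $\mathcal I\cap U(\mathfrak r)$ is a prime ideal of $U(\mathfrak r)$.
\item If $\mathfrak r$ is solvable, then the quotient of $U(\mathfrak r)$ by a prime ideal has no zero divisors.
\end{itemize}

If $\dim\g<\infty$, then $M$ is a polynomial by Proposition~\ref{prop:finite}, and Lemma~\ref{lem:elements} gives $\cA=\cD\otimes\cU$. Moreover, the adjoint action of $\g$ on $\cA$ is locally finite. Indeed, the span of products of at most $k$ elements of $\g$ is finite-dimensional and invariant.

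\begin{proposition}\label{prop:irr}
If $\dim\g<\infty$ and $\cU$ acts irreducibly on $\CC^n$, then $M$ is $q$-elementary with $q(x)=\frac1n\tr(M(x)-M(0))$.
\end{proposition}
\begin{proof}
By Burnside's theorem, $\cA=M_n(\cD)$, which is a simple algebra. The kernel of $U(\g)\to\cA$ is therefore prime. Let $\mathfrak r$ be the solvable radical of $\g$, and let $\cE\subset\cA$ be the unital algebra generated by $\mathfrak r$. Then $[\g,\cE]\subset\cE$, and $\cE$ has no zero divisors by the two facts above. In particular, every constant matrix in $\cE$ is scalar.

\emph{Step 1: generators of $\cE$.}
Let $\mathfrak w\subset\g$ be the span of the $x_i$ and $\partial_i$. Let $\mathfrak w_0$ consist of those $w\in\mathfrak w$ for which
\[
 w':=w-\tau(w)\in\cE
\]
for some constant matrix $\tau(w)$ of trace zero. This matrix is unique and depends linearly on $w$.

Let $K\in\cE$ have degree $k\ge1$, and let $\sigma$ be its homogeneous symbol of degree $k$ in $(x,\partial)$. Commutation with elements of $\mathfrak w$ acts on symbols by arbitrary directional derivatives. The $k$-fold commutators of $K$ are constant matrices in $\cE$, so $\sigma$ is scalar. The $(k-1)$-fold commutators show that all derivatives of $\sigma$ of order $k-1$ lie in $\mathfrak w_0$. Hence $\sigma$ is a polynomial in a basis of $\mathfrak w_0$. Subtracting from $K$ the same polynomial in the corresponding $w'$ lowers its degree. By induction, $\cE$ is generated by $\{w':w\in\mathfrak w_0\}$.

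\emph{Step 2: $\mathfrak w_0=\mathfrak w$.}
Let $\mathcal C$ be the centralizer of $\cE$ in $\cA$. It is a locally finite $\g$-module on which $\mathfrak r$ acts trivially. Since $\g/\mathfrak r$ is semisimple, Weyl's theorem shows that $\mathcal C$ is the direct sum of its invariants and $[\g,\mathcal C]$. Thus $1\notin[\g,\mathcal C]$.

The commutator is a nondegenerate alternating form on $\mathfrak w$. If $\mathfrak w_0\ne\mathfrak w$, some nonzero $v\in\mathfrak w$ commutes with $\mathfrak w_0$, and then $v\in\mathcal C$ by Step 1. But $[w,v]=1$ for some $w\in\mathfrak w$, a contradiction.

\emph{Step 3: the matrices $\tau(w)$.}
The constant matrix $[w_1',w_2']=[w_1,w_2]+[\tau(w_1),\tau(w_2)]$ lies in $\cE$. So $[\tau(w_1),\tau(w_2)]$ is scalar, and it vanishes because its trace is zero.

It follows that $\ad w'$ is locally nilpotent on $\cE$. It maps $\g$ into $\cE$, and $\g$ generates $\cA$, so it is locally nilpotent on $\cA$. On constant matrices it equals $-\ad\tau(w)$. Hence $\tau(w)$ has a single eigenvalue, which must be zero.

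\emph{Step 4: separation of variables.}
Put $H_i=\tau(x_i)$ and $G_i=\tau(\partial_i)$, and form $\cG$. By \eqref{eq:shift}, $w'=\cG w\cG^{-1}$ and $\cE=\cG\cD\cG^{-1}$. Write
\[
 \cG^{-1}L\cG=\ell I+\tilde N,\qquad \ell\in\cD,\quad \tr\tilde N=0.
\]
Since $[L,\cE]\subset\cE$, each $[\tilde N,w]$ is scalar. Its trace is zero, so it vanishes, and $\tilde N$ is constant. Thus
\begin{align}\label{eq:key}
 [L,w']=\cG[\ell,w]\cG^{-1}\qquad(w\in\mathfrak w).
\end{align}
The normalized trace of the left side is $[L_q,w]$. In a basis where all $H_i,G_i$ are strictly upper triangular, the right side is upper triangular with diagonal entries $[\ell,w]$. Hence $\ell-L_q$ commutes with $\mathfrak w$ and is a constant.

The Lie algebra $\cG^{-1}\g\cG$ acts on $\cD$ by commutators, and its generators act as $L_q$ and $h_k$. The center of $\cD$ is $\CC$, so $\g_q$ is finite-dimensional. Moreover, $|\det Z_1|$ is a constant multiple of $\exp(n\int_0^1\re q(X_s)\,ds)$. Lemma~\ref{lem:scalar} and [A2] give $q\in\mathcal Q$.

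\emph{Step 5: the form of $M$.}
We now have $[L_q,x]=Q\partial-Ax$ and $[L_q,\partial]=A^\top\partial+S_qx-\nabla q(0)$. With $\tilde M=M-qI$, equation \eqref{eq:key} for $w=x_i$ and $w=\partial_i$ becomes
\[
 [\tilde M,H]=QG-AH,\qquad \nabla\tilde M=A^\top G+S_qH+[G,\tilde M].
\]
The first identity at $x=0$ is \eqref{eq:rel} with $N=M(0)$. The second says that $e^{-x\cdot G}\tilde Me^{x\cdot G}$ has the constant gradient $A^\top G+S_qH$. Integration gives \eqref{eq:elem}.
\end{proof}

\subsection{The general case}\label{sec:main}

We can now prove the classification.

\begin{theorem}\label{thm:main}
Assume \textup{[A1]--[A3]}. The following statements are equivalent.
\begin{itemize}
\item[(a)] $F$ has a finite-dimensional filter for every Gaussian law of $X_0$, degenerate or not.
\item[(b)] $F$ has a finite-dimensional filter for one deterministic initial state.
\item[(c)] The estimation algebra $\g$ is finite-dimensional.
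\item[(d)] $M$ is admissible.
\end{itemize}
In this case the diagonal blocks in Definition~\ref{def:adm} can be chosen irreducible, and on each summand a filter is given by \eqref{eq:ckb}--\eqref{eq:output}.
\end{theorem}
\begin{proof}
Clearly (a) implies (b). Proposition~\ref{prop:finite} shows that (b) implies (c), and Proposition~\ref{prop:suff} shows that (d) implies (a).

Assume (c). Then $M$ is a polynomial. Let $\mathsf V_1,\dots,\mathsf V_s$ be the simple $\cU$-modules. They all occur as composition factors of $\CC^n$. The estimation algebra of each is a quotient of $\g$, so Proposition~\ref{prop:irr} shows that $M$ is $q_i$-elementary on $\mathsf V_i$ for some $q_i\in\mathcal Q$. Let $L^{(i)},\cG_i,\tilde N_i$ be the corresponding objects of Lemma~\ref{lem:conj}. We must show that factors with different $q_i$ lie in different direct summands.

Let $J$ be the Jacobson radical of $\cU$, so that $\cU/J=\bigoplus_i\operatorname{End}(\mathsf V_i)$. For each distinct polynomial $q$ among the $q_i$, take the sum of the identity elements of the summands with $q_i=q$. Lift these sums to orthogonal idempotents $e_q\in\cU$ with $\sum_qe_q=I$.

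Suppose that $e_q\,\cU e_{q'}\ne0$ for some $q\ne q'$. Since $J$ is nilpotent, one of the bimodules $J^k/J^{k+1}$ then contains a copy of $\operatorname{Hom}(\mathsf V_j,\mathsf V_i)$ with $q_i=q$ and $q_j=q'$. The map $\ad L$ preserves each $\cD\otimes J^k$ and is locally finite. So the induced map
\[
 K\longmapsto L^{(i)}K-KL^{(j)}
\]
on $\cD\otimes\operatorname{Hom}(\mathsf V_j,\mathsf V_i)$ is locally finite. After the substitution $K=\cG_i\tilde K\cG_j^{-1}$, it becomes
\[
 \tilde K\longmapsto(q-q')\tilde K+[L_{q'},\tilde K]+\tilde N_i\tilde K-\tilde K\tilde N_j.
\]
The first term strictly increases the degree of every nonzero $\tilde K$, because $q-q'$ is not constant. The other terms do not increase the degree. This contradicts local finiteness.

Hence every $e_q$ is central in $\cU$, and $\CC^n$ is the direct sum of the invariant subspaces $e_q\CC^n$. A composition series in each of them gives the admissible form with irreducible diagonal blocks.
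\end{proof}

\section{Iterated integrals, bilinear systems and rotations}\label{sec:cons}

We keep [A1] and [A2], and call a functional \emph{finitely filterable} if statement (a) of Theorem~\ref{thm:main} holds. If it fails, there is no finite-dimensional filter for any deterministic initial state.

The first consequence is a converse to the closure theorems of \citet{MW} and \citet{Kb} for time-invariant iterated integrals against $dt$.

\begin{corollary}
Let $F_t$ be a finite linear combination of integrals
\[
 \int_{0<t_1<\dots<t_k<t}e^{\lambda_0t_1+\lambda_1(t_2-t_1)+\dots+\lambda_k(t-t_k)}\,\phi_1(X_{t_1})\cdots\phi_k(X_{t_k})\,dt_1\cdots dt_k,
\]
where $k\geq0$, $\lambda_j\in\CC$, and the $\phi_j$ are analytic and grow polynomially together with their derivatives. Then $F$ is finitely filterable if and only if it has such a representation with polynomial $\phi_j$.
\end{corollary}
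\begin{proof}
These functionals are exactly the scalar outputs of triangular cascades with constant diagonal. This class of cascades is preserved by the reduction to [A3]. Such a cascade is admissible precisely when $M$ is a polynomial.
\end{proof}

Next let $M(x)=M_0+\sum_ix_iM_i$. Let $\mathfrak l$ be the Lie algebra generated by $M_0,\dots,M_d$, and let $\mathfrak l_0$ be the ideal generated by $M_1,\dots,M_d$. The condition of \citet{MW} is that $\mathfrak l_0$ be nilpotent.

\begin{corollary}
(1) If $\mathfrak l$ is solvable, then $Z$ is finitely filterable if and only if $\mathfrak l_0$ is nilpotent.\\
(2) If $M$ is affine and $Z$ is finitely filterable, then so is every polynomial in the entries of $Z$.\\
(3) For every model \eqref{eq:model} satisfying \textup{[A1]}, there is a real affine $M$ with $\mathfrak l=\mathfrak l_0=\mathfrak{sl}_5$ for which $Z$ is finitely filterable.
\end{corollary}
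\begin{proof}
(1) By Lie's theorem the irreducible blocks have size one. If $M$ is admissible, then on each summand every $M_i$ with $i\ge1$ is a scalar plus a strictly upper triangular matrix, and $M_0$ is upper triangular. So $\mathfrak l_0$ is nilpotent. Conversely, the generalized weight spaces of a nilpotent ideal are invariant under $\mathfrak l$. Triangularizing $\mathfrak l$ on each of them gives an admissible form.

(2) For affine $M$, the trace of \eqref{eq:elem} shows that every $q$ is linear, so $S_q=S$. Suppose that $M$ is $q$-elementary and $M'$ is $q'$-elementary, with $q,q'$ linear. Then $M\otimes I+I\otimes M'$ is $(q+q')$-elementary, with $N,H,G$ formed by the same rule. It follows that every tensor power of $Z$ is an admissible cascade.

(3) Take $N$ and $\theta$ from \eqref{eq:NHG}, and put $H=(e_{15},0,\dots,0)$ and $G=Q^{-1}(A+\theta)H$. The matrices $e_{15},\theta e_{15},\theta^2e_{15}$ commute and are nilpotent. Hence \eqref{eq:elem} with $q=0$ is elementary and affine, with $M_0=N$ and
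\[
 (M_1,\dots,M_d)=\{(A^\top-\theta)Q^{-1}(A+\theta)+S\}H.
\]
Thus $M_1=\pi(\theta)e_{15}$ for a polynomial $\pi$ with $\pi(0)=(A^\top Q^{-1}A+S)_{11}>0$. Since $\theta$ is nilpotent, $e_{15}\in\mathfrak l_0$. Section~\ref{sec:example} shows that $\mathfrak l=\mathfrak{sl}_5$, and simplicity gives $\mathfrak l_0=\mathfrak l$.
\end{proof}

The new blocks do not occur on compact groups.

\begin{corollary}
Suppose that $M(x)$ is skew-Hermitian for every $x$. Then $Z$ is finitely filterable if and only if the values of $M$ commute and $M$ is a polynomial of degree at most two.
\end{corollary}
\begin{proof}
Sufficiency follows by simultaneous diagonalization. For necessity, split $\CC^n$ into orthogonal irreducible subspaces. On each of them, $M$ is $q$-elementary with $q$ purely imaginary. The skew-Hermitian matrix $\tilde M(x)=M(x)-q(x)I$ is similar to $N+x\cdot B$, where $B=A^\top G+S_qH$. Since $x\cdot B$ is nilpotent,
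\[
 -|\tilde M(x)|^2=\tr\tilde M(x)^2=\tr N^2+2\tr(N\,x\cdot B).
\]
A nonpositive affine function is constant. So the polynomial $\tilde M$ is bounded, hence constant, and irreducibility forces the subspace to have dimension one.
\end{proof}

For example, take $d=3$ and $M(x)z=x\times z$. Then $Z_t\in SO(3)$ is the attitude of a body with angular velocity $X_t$. Under [A1] and with deterministic $X_0$, no smooth finite-dimensional filter computes its conditional mean.

\section{Discussion}\label{sec:disc}

Under [A1]--[A3], exact closure for a linear cascade has three sources: polynomial iterated integration, quadratic exponential weights, and the conjugation \eqref{eq:shift}. The last one does not lower a degree. It replaces a matrix equation driven by the hidden signal with one driven by the observation, as in \eqref{eq:explicit}.

Neither half of [A1] can simply be dropped. If $C=0$, the conditional mean is a smooth function of time for every $M$. For degenerate system noise, let $X^2$ be a Brownian motion and $X_t^1=\int_0^tX_s^2\,ds$. Then $\int_0^tX_s^2\cos X_s^1\,ds=\sin X^1_t$ has a finite-dimensional filter, although the integrand is not a polynomial.

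Nor can the deterministic state in statement (b) be replaced by a single arbitrary Gaussian law. Consider the signal and observation of Section~\ref{sec:example} with $X_0\sim N(0,1)$, so that $\Gamma_t=1$ for all $t$. In dimension $n=3$, put
\[
 N=e_{21}+e_{32},\qquad \theta=\ad N,\qquad T=e_{13},\qquad M(x)=N+x(1-\theta)T.
\]
Then $M(x)=xT+e^{xT}Ne^{-xT}$, and the substitution $u=e^{xT}v$ turns \eqref{eq:u} into
\[
 \partial_tv=\tfrac12(\partial+T)^2v-(x-\mu_t)\partial v+(N+\mu_tT)v,\qquad v_0=I-xT.
\]
This equation preserves affine functions of $x$, so Lemma~\ref{lem:verify} gives a finite-dimensional filter. However, $M$ is not admissible. It is irreducible and traceless, so it would have to be $0$-elementary, with $(1-\theta^2)H=(1-\theta)T$. Then $T=H+G$ would commute with $H=(1+\theta)^{-1}T$, which is false because the $(3,1)$ entry of $H$ is $6$.

We have not classified the filters that exist only for special initial covariances. Time-dependent models, and cascades that also contain integrals against $dV$ and $dY$ as in \citet{Kb}, are likewise outside Theorem~\ref{thm:main}.

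\end{document}
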